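\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}{Definition}

\title{Homogeneous Sets in Multi-Crossing Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The multi-crossing graph of an election with a fixed order of voters joins two
candidates if their relative order changes at least twice along the list of votes.
Its independent sets are the sets of candidates on which the election is
single-crossing, and its cliques are the sets on which this property fails for every
pair. We ask how large a set of one of these two kinds an election must contain.
For $m$ candidates and $n$ voters, where $m\ge n\ge 3$, the answer is
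$m^{\Theta(\log\log n/\log n)}$. The exponent established previously was
$2^{-(n-1)}$, and the standard argument based on comparability graphs gives $1/(n-1)$.
Our method also yields a structure theorem: for $n\ge 3$ the multi-crossing graph has
an induced subgraph of modular-width at most $n$ on at least $m^{1/12}$ vertices, while
every graph of modular-width at most $n$ arises from $2n+1$ voters. In addition, we show
that for $n\ge 3$ voters the largest chromatic number compatible with clique number $w$
is exactly $w^{n-2}$, and we derive approximation algorithms for elections with few voters.
\end{abstract}

\section{Introduction}\label{sec:intro}
Imagine that a town is considering five transport projects: an airport shuttle~($a$),
bus lanes~($b$), cycle paths~($c$), a dual carriageway~($d$) and electric charging
points~($e$). Its four districts, listed from the center outwards, rank the projects
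as follows:
\[
\begin{array}{ll}
v_1:\ a\succ b\succ c\succ d\succ e, &\qquad v_3:\ a\succ d\succ b\succ e\succ c,\\
v_2:\ b\succ c\succ a\succ e\succ d, &\qquad v_4:\ a\succ b\succ d\succ c\succ e.
\end{array}
\]
Distance from the center explains some of these opinions. For instance, the two inner
districts prefer $c$ to $d$, and the two outer districts prefer $d$ to $c$. If no pair
of projects changed its order more than once, the election would be
\emph{single-crossing}. Here five pairs change their order twice, namely $ab$, $bd$,
$de$, $ec$ and $ca$. Cohen, Elkind and Lakhani~\cite{CEL} collect such pairs into the
\emph{multi-crossing graph} of the election, and call a graph \emph{$n$-implementable}
if it arises in this way from $n$ voters. In our example the graph is a cycle of
length five.

An analyst who looks at this graph can hope for two kinds of clear findings. An
independent set is a group of projects on which location explains all comparisons. A
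clique is a group on which it explains none of them. With three voters there is always
a finding of one kind or the other that involves at least $\sqrt m$ of the $m$
candidates, because $3$-implementable graphs are perfect~\cite{CEL}. Our town shows that
this fails with four voters. With $2m+1$ voters every $m$-vertex graph can
occur~\cite{CEL}, so only about $\log m$ candidates can be guaranteed. How quickly does
the guarantee deteriorate between these two extremes?

\smallskip\noindent{\bf Our Contribution}\\
Let $h(m,n)$ be the largest integer such that every $n$-implementable graph with $m$
vertices has a clique or an independent set of that size. Our main result
(Theorem~\ref{thm:ramsey}) is that, for all $m\ge n\ge 3$,
\[
m^{\lambda(n)/96}\ \le\ h(m,n)\ \le\ m^{8\lambda(n)},
\qquad\text{where}\quad \lambda(n)=\frac{\log\log n}{\log n}.
\]
Cohen et al.~\cite[Lemma~10]{CEL} obtain the exponent $2^{-(n-1)}$, as a step towards
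showing that no fixed number of voters implements all graphs.

The slow decay has a structural explanation. Starting from graphs with at most $n$
vertices and repeatedly substituting graphs for vertices, one obtains the graphs of
\emph{modular-width} at most $n$; all of them are $(2n+1)$-implementable. We prove an
approximate converse (Theorem~\ref{thm:structure}): for $n\ge3$, every
$n$-implementable graph with $m$ vertices contains such a graph as an induced subgraph
on at least $m^{1/12}$ vertices. The exponent does not depend on $n$.

The picture is different when one of the two parameters is held fixed. For $n\ge 3$
and $w\ge2$, the largest chromatic number of an $n$-implementable graph with clique
number $w$ is exactly $w^{n-2}$. For the complements of these graphs the answer is
exactly $w^{n/2}$, provided that $n\ge4$ is even (Theorem~\ref{thm:binding}). We present
these results first, in Section~\ref{sec:coloring}, since they show the limits of the
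approach via colorings. Section~\ref{sec:structure} contains the main results, and
Section~\ref{sec:apps} their algorithmic consequences.

\smallskip\noindent{\bf Related Work}\\
Single-crossing preferences go back to Mirrlees~\cite{Mir} and Roberts~\cite{Rob}.
Distances to this domain have been studied both when the voters may be
reordered~\cite{BCW,JPE} and when their order is given~\cite{CEL,LPE}, as it is here.

Our question asks for the Erd\H{o}s--Hajnal exponent~\cite{EH} of a class of graphs.
For fixed $n$, some positive exponent also follows from general theorems on
semi-algebraic graphs~\cite{APPRS} and on semilinear graphs~\cite{Tom}. The strongest
general tool that we know to apply concerns unions of comparability graphs. A union of
$d$ such graphs has a clique or an independent set of size $m^{1/(d+1)}$, and we will see
that $d=n-2$ graphs suffice in our setting. However, Dumitrescu and T\'oth~\cite{DT}
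show that for arbitrary unions the exponent is $O((\log d)/d)$, so our lower bound
cannot be derived from this decomposition alone; see also Kor\'andi and Tomon~\cite{KT}.

Boolean combinations of a fixed number of permutation graphs, which include the
$n$-implementable graphs, are known to have chromatic number polynomial in the clique
number~\cite{Gya,ABSZ}. Recently, Cames van Batenburg et al.~\cite{CCCDKO} constructed,
for all $d$ and $w$, a union of $d$ comparability graphs with clique number $w$ and
chromatic number $w^d$. What Theorem~\ref{thm:binding} adds is that this value is
attained by the multi-crossing graph of just $d+2$ voters. This is not automatic: for
disjointness graphs of grounded $x$-monotone curves, which are unions of two
comparability graphs, the exact bound is $\binom{w+1}{2}$~\cite{PT}.

We borrow several ideas. The random grid in Lemma~\ref{lem:random} is inspired by a
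construction of Kor\'andi and Tomon~\cite{KT}. Recursing into sets that are complete or
anticomplete to each other is a standard technique~\cite{EH,APPRS}, and so is
substituting a Ramsey graph into itself~\cite{Abb,DT}. Lemma~\ref{lem:moments} is an
instance of the classical fact that vanishing moments force sign changes. The new step
is Lemma~\ref{lem:pure}, which uses this fact to find suitable sets at a cost that is
polynomial, rather than exponential, in $n$.

\section{Preliminaries}\label{sec:prelim}
We write $[s]=\{1,\dots,s\}$. All logarithms are to base $2$.

\smallskip\noindent{\bf Elections\ }
An election $E$ consists of a set $C$ of $m$ candidates and a list $(v_1,\dots,v_n)$ of
linear orders on $C$, called votes. We write $a\succ_i b$ if voter $i$ ranks $a$ above
$b$. The order of the voters is fixed throughout. A pair $\{a,b\}$ is
\emph{multi-crossing} if there are at least two indices $i$ such that voters $i$ and
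$i+1$ disagree on it. If $\{a,b\}$ is not multi-crossing and $a\succ_1 b$, then the pair
has a \emph{threshold} $t\in[n]$ such that $a\succ_i b$ holds exactly for $i\le t$.

The multi-crossing graph $\gamma(E)$ has vertex set $C$, and its edges are the
multi-crossing pairs. Thus $E$ is single-crossing on a set $X\subseteq C$ exactly when
$X$ is independent in $\gamma(E)$. A graph is $n$-implementable if it equals $\gamma(E)$
for an election $E$ with $n$ voters. This property passes to induced subgraphs (delete
candidates), and it implies $(n+1)$-implementability (repeat the last vote).

\smallskip\noindent{\bf Graphs\ }
We denote the independence number, the clique number, the chromatic number and the
complement of a graph $G$ by $\alpha(G)$, $\omega(G)$, $\chi(G)$ and $\overline G$.
A set of vertices is \emph{homogeneous} if it is a clique or an independent set. Two
disjoint sets of vertices are \emph{complete} to each other if all edges between them
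are present, and \emph{anticomplete} if none is. In both cases they form a
\emph{pure pair}.

\begin{definition}
Let $H$ be a graph with vertex set $[s]$, and let $G_1,\dots,G_s$ be vertex-disjoint
graphs. The \emph{substitution} $H(G_1,\dots,G_s)$ is obtained from the union of
$G_1,\dots,G_s$ by making $G_i$ complete to $G_j$ for every edge $ij$ of $H$. For
$k\ge2$, a graph has \emph{modular-width at most $k$} if it can be built from single
vertices by substitutions with $s\le k$.
\end{definition}

We use the following known results.

\begin{fact}[{\cite[Corollary~9]{CEL}}]\label{fact:universal}
Every graph with $k$ vertices is $(2k+1)$-implementable, and an election that implements
it can be constructed in polynomial time.
\end{fact}

\begin{fact}[\cite{ES,Erd}]\label{fact:ramsey}
Every graph with at least $4^{r-1}$ vertices has a homogeneous set of size $r$. For every
$k\ge3$ there is a graph with $k$ vertices in which all homogeneous sets have size at
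most $2\log k$.
\end{fact}

\section{Cliques and Colorings}\label{sec:coloring}
The chromatic number of $\gamma(E)$ is the smallest number of single-crossing sets into
which the candidates can be split, and a clique is the obvious reason for this number to
be large. In this section we determine how far apart the two quantities can be.

\subsection{Upper Bounds}
The following argument extends the proof in~\cite{CEL} that $3$-implementable graphs are
comparability graphs.

\begin{proposition}\label{prop:upper}
If $G=\gamma(E)$ for an election $E$ with $n\ge3$ voters, then
$\chi(G)\le\omega(G)^{n-2}$ and $\chi(\overline G)\le\alpha(G)^{\lceil n/2\rceil}$.
Given $E$, such colorings can be computed in polynomial time.
\end{proposition}
\begin{proof}
Suppose that two vertices of a graph $F$ are adjacent exactly when they are comparable in
at least one of the strict partial orders $P_1,\dots,P_d$. Color each vertex $a$ by the
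vector whose $j$-th entry is the size of a longest $P_j$-chain that starts at $a$.
Vertices that are comparable in $P_j$ differ in the $j$-th entry, so the coloring is
proper. Chains are cliques, so at most $\omega(F)^d$ colors are used.

For $F=G$ and $j=2,\dots,n-1$, let $P_j$ consist of the pairs $(a,b)$ with $a\succ_1b$,
$b\succ_j a$ and $a\succ_{j+1}b$. This relation is an intersection of three linear
orders, and all its pairs are multi-crossing. Conversely, if $\{a,b\}$ is multi-crossing
and $a\succ_1 b$, then $(a,b)\in P_j$ for the index $j$ such that the second change of
order occurs between voters $j$ and $j+1$.

For $F=\overline G$ and $j=1,\dots,\lceil n/2\rceil$, let $P_j$ consist of the pairs
$(a,b)$ such that $a\succ_i b$ for all voters $i<2j$ and $b\succ_i a$ for all voters
$i>2j$. This is again an intersection of linear orders. Its pairs are exactly the
non-edges of $G$ with threshold $2j-1$ or $2j$.
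\end{proof}

In particular, $m\le\alpha(G)\chi(G)\le\alpha(G)\omega(G)^{n-2}$, and hence
$h(m,n)\ge m^{1/(n-1)}$.

\subsection{Grid Constructions}
To match these bounds, we place the candidates on a grid $[k]^d$. A \emph{$j$-line} is a
set of $k$ points that agree in all coordinates except the $j$-th.

\begin{definition}
Choose a linear order $\pi_L$ on each line $L$ of $[k]^d$. The resulting
\emph{$d$-dimensional inversion graph} has vertex set $[k]^d$. Two points $x,y$ of a
$j$-line $L$ with $x_j<y_j$ are adjacent if $y$ precedes $x$ in $\pi_L$, and there are no
other edges.
\end{definition}

\begin{lemma}\label{lem:grid}
Let $\Gamma$ be a $d$-dimensional inversion graph. Then $\Gamma$ is $(d+2)$-implementable,
and if $d\ge2$ then $\overline\Gamma$ is $2d$-implementable.
\end{lemma}
\begin{proof}
We say that a voter \emph{scans} a list of coordinates if she compares two points
according to the first coordinate on the list in which they differ. If her list omits
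only coordinate $j$, this orders the $j$-lines, and we complete her vote by ordering each
$j$-line internally.

To implement $\Gamma$, we use voters $0,\dots,d+1$, all of whom prefer smaller values in
every coordinate. Voter $0$ scans $d,d-1,\dots,1$, and voter $d+1$ scans $1,2,\dots,d$.
Voter $j\in[d]$ scans
\[
1,\ 2,\ \dots,\ j-1,\ d,\ d-1,\ \dots,\ j+1
\]
and orders each $j$-line $L$ by $\pi_L$. Consider distinct points $x,y$, and let $p$ and
$q$ be the first and the last coordinate in which they differ. If $p<q$, then voters
$0,\dots,p$ decide according to coordinate $q$ and all later voters decide according to
coordinate $p$, so the pair is not multi-crossing. If $p=q$, then $x$ and $y$ lie on a
$p$-line $L$; say $x_p<y_p$. All voters other than $p$ prefer $x$, and voter $p$ is
neither first nor last. So the pair is multi-crossing exactly when $y$ precedes $x$ in
$\pi_L$.

To implement $\overline\Gamma$, we use voters $1,\dots,2d$. In coordinate $j$, voters
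$1,\dots,2j-1$ prefer smaller values and all later voters prefer larger values. The lists
of voters $2j-1$ and $2j$ start with coordinate $j$ and continue in an arbitrary order.
Odd-numbered voters scan all coordinates. For $j\ge2$, voter $2j-2$ omits coordinate $j$
and orders each $j$-line $L$ by the reverse of $\pi_L$. Voter $2d$ omits coordinate $1$
and orders each $1$-line $L$ by $\pi_L$.

Whenever $x_j\ne y_j$, voters $2j-1$ and $2j$ disagree on $\{x,y\}$. Hence points that
differ in at least two coordinates form a multi-crossing pair. Now let $x,y$ lie on a
$j$-line, with $x_j<y_j$. Apart from the one voter who omits $j$, all voters up to $2j-1$
prefer $x$ and all later voters prefer $y$. By construction, the exceptional voter
follows this pattern exactly when $xy$ is an edge of $\Gamma$. If she does, the pair is
not multi-crossing. If she does not, then it is multi-crossing, as witnessed by voters
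$2j-2$, $2j-1$, $2j$ when $j\ge 2$ and by voters $1$, $2$, $2d$ when $j=1$.
\end{proof}

\begin{lemma}\label{lem:random}
Let $d\ge1$, $w\ge2$ and $\delta>0$. For all sufficiently large $k$ there is an inversion
graph $\Gamma$ on $[k]^d$ with $\omega(\Gamma)\le w$ and
$\alpha(\Gamma)\le(w^{-d}+\delta)k^d$.
\end{lemma}
\begin{proof}
For all $x\in[k]^d$ and $j\in[d]$, choose a label $c_j(x)\in[w]$ independently and
uniformly at random. On a $j$-line $L$, let $\pi_L$ sort the points by increasing $c_j$,
breaking ties by increasing $j$-th coordinate. Then points $x,y\in L$ with $x_j<y_j$ are
adjacent exactly when $c_j(x)>c_j(y)$.

Any two points of a clique differ in exactly one coordinate. This must be the same
coordinate $j$ for all pairs: if $y$ and $z$ differ from $x$ in different coordinates,
then they differ from each other in two. So the points of a clique have distinct labels
$c_j$, and $\omega(\Gamma)\le w$.

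A \emph{template} assigns a nondecreasing function $f_L\colon[k]\to[w]$ to every line $L$.
A point $x$ \emph{fits} the template if for each $j\in[d]$ we have $c_j(x)=f_L(x_j)$,
where $L$ is the $j$-line through $x$. If $I$ is an independent set and $L$ is a
$j$-line, then the labels $c_j$ on $I\cap L$ are nondecreasing in the $j$-th coordinate,
so they extend to a nondecreasing function on $[k]$. Hence all points of $I$ fit a common
template.

A nondecreasing function is determined by the sizes of its $w$ preimages, and there are
$dk^{d-1}$ lines. Thus there are at most $(k+1)^{wdk^{d-1}}$ templates. The points fit a
fixed template independently, each with probability $w^{-d}$. By Hoeffding's inequality
and the union bound, the probability that some template is fitted by more than
$(w^{-d}+\delta)k^d$ points is at most
\[
\exp\bigl(wdk^{d-1}\ln(k+1)-2\delta^2k^d\bigr),
\]
which is less than $1$ for large $k$.
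\end{proof}

\begin{theorem}\label{thm:binding}
Let $w\ge2$. For every $n\ge3$, the maximum of $\chi(G)$ over all $n$-implementable graphs
$G$ with $\omega(G)=w$ is $w^{n-2}$. For every even $n\ge4$, the maximum of
$\chi(\overline G)$ over all $n$-implementable graphs $G$ with $\alpha(G)=w$ is $w^{n/2}$.
\end{theorem}
\begin{proof}
The upper bounds are given by Proposition~\ref{prop:upper}. For the lower bounds, apply
Lemma~\ref{lem:random} with $w^{-d}+\delta<1/(w^d-1)$. Then
$\chi(\Gamma)\ge k^d/\alpha(\Gamma)>w^d-1$. For the first claim take $d=n-2$ and
$G=\Gamma$; for the second take $d=n/2$ and $G=\overline\Gamma$. In both cases $G$ is
$n$-implementable by Lemma~\ref{lem:grid}. Finally, Proposition~\ref{prop:upper} gives
$w^d\le\chi(\Gamma)\le\omega(\Gamma)^d$, so $\omega(\Gamma)$ is exactly $w$.
\end{proof}

\section{The Structure of $n$-Implementable Graphs}\label{sec:structure}
Lemmas~\ref{lem:grid} and~\ref{lem:random} show that the inequality
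$m\le\alpha\,\omega^{n-2}$ is asymptotically tight for every fixed value of $\omega$. One
might therefore expect the exponent of $h(m,n)$ to be close to $1/n$. We will now see
that it is much larger.

\subsection{Types and Moments}
Fix an election with $n$ voters and $m$ candidates, and let $K=4n^2$. Cut each vote into
$K$ consecutive segments of at most $\lceil m/K\rceil$ candidates. We call these segments
\emph{tiers} and number them $0,\dots,K-1$ from the top. Let $\tau_i(a)$ be the tier of
candidate $a$ in vote $i$. Then $\tau_i(a)<\tau_i(b)$ implies $a\succ_i b$, and
$a\succ_i b$ implies $\tau_i(a)\le\tau_i(b)$.

\begin{definition}
The \emph{type} of a candidate $a$ is the vector $\tau(a)=(\tau_1(a),\dots,\tau_n(a))$,
and a \emph{class} is the set of all candidates of one type. Two types are
\emph{separated} if they differ in every coordinate. The \emph{moments} of a type $\tau$
are
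\[
\mu(\tau)=\Bigl(\sum_{i=1}^n\tau_i,\ \sum_{i=1}^n i\,\tau_i\Bigr).
\]
\end{definition}

We have two ways of recognizing a pure pair in the multi-crossing graph.

\begin{lemma}\label{lem:separated}
Two classes with separated types form a pure pair.
\end{lemma}
\begin{proof}
Each voter ranks one of the classes entirely above the other. So all pairs with one
candidate from each class change their order at the same places in the list of votes.
\end{proof}

\begin{lemma}\label{lem:moments}
Two distinct classes whose types have the same moments are complete to each other.
\end{lemma}
\begin{proof}
Take one candidate from each class, and call them $a$ and $b$ so that $a\succ_1 b$. Let
$\Delta_i=\tau_i(a)-\tau_i(b)$. These numbers are not all zero, and
$\sum_i\Delta_i=\sum_i i\Delta_i=0$. Suppose that $\{a,b\}$ is not multi-crossing, and let
$t$ be its threshold. Then $\Delta_i\le0$ for $i\le t$ and $\Delta_i\ge0$ for $i>t$. Hence
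all terms of the sum
\[
\sum_{i=1}^n\bigl(i-t-\tfrac12\bigr)\Delta_i
\]
are nonnegative, and at least one is positive. But this sum equals
$\sum_i i\Delta_i-(t+\frac12)\sum_i\Delta_i=0$, a contradiction.
\end{proof}

There are exponentially many possible types, so all classes may be tiny. In contrast, the
two moments are nonnegative integers smaller than $nK$ and $n^2K$, respectively, so $\mu$
takes at most $n^3K^2=16n^7$ values. Thus, if many candidates lie in tiny classes, then
many of these classes share their moments. This leads to our key lemma.

\begin{lemma}\label{lem:pure}
Let $E$ be an election with $n\ge3$ voters and $m\ge n^{12}$ candidates. Then there are $n$
disjoint sets of candidates, each of size at least $m/n^{12}$, every two of which form a
pure pair in $\gamma(E)$. They can be found in polynomial time.
\end{lemma}
\begin{proof}
Let $\theta=m/n^{12}$. Call a class \emph{light} if it has fewer than $\theta$ candidates,
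and \emph{heavy} otherwise.

Suppose first that at least $m/2$ candidates lie in light classes. Then there is a value of
$\mu$ such that the light classes with these moments contain, in total, at least
\[
\frac{m}{32n^7}=\frac{n^4}{64}\cdot 2n\theta\ \ge\ 2n\theta
\]
candidates. We combine these classes into groups, one group at a time, adding unused
classes to the current group until it has at least $\theta$ candidates. Each finished group
has fewer than $2\theta$ candidates, because the classes are light. So as long as fewer
than $n$ groups are finished, at least $2\theta$ candidates remain, and we can finish
another group. By Lemma~\ref{lem:moments}, the $n$ groups obtained in this way are
pairwise complete to each other.

Otherwise, more than $m/2$ candidates lie in heavy classes. Consider any candidate $a$. If
the type of $b$ is not separated from the type of $a$, then $b$ shares a tier with $a$ in
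some vote. Since $m\ge K$, the number of such candidates $b$, including $a$ itself, is at
most
\[
n\lceil m/K\rceil\le\frac{2nm}{K}=\frac{m}{2n}.
\]
We can therefore choose, one by one, $n$ candidates from heavy classes whose types are
pairwise separated: at each step the earlier choices rule out fewer than $m/2$ candidates.
The classes of the chosen candidates are distinct, have size at least $\theta$, and form
pure pairs by Lemma~\ref{lem:separated}.

Both procedures only involve the at most $m$ nonempty classes, so they run in polynomial
time.
\end{proof}

\subsection{Modular-Width}
In terms of elections, substitution amounts to replacing candidates by sets of clones.

\begin{lemma}\label{lem:substitution}
If $H,G_1,\dots,G_s$ are $n$-implementable, then so is $H(G_1,\dots,G_s)$.
\end{lemma}
\begin{proof}
Fix an $n$-voter election for each of these graphs. For all $i\in[n]$ and $j\in[s]$,
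replace candidate $j$ in the $i$-th vote for $H$ by the entire $i$-th vote for $G_j$. Two
candidates from $G_j$ are then compared as in the election for $G_j$. Candidates from $G_j$
and $G_{j'}$, where $j\neq j'$, are compared as $j$ and $j'$ are in the election for $H$.
\end{proof}

\begin{theorem}\label{thm:structure}
Let $n\ge3$. Every graph of modular-width at most $n$ is $(2n+1)$-implementable.
Conversely, if $E$ is an election with $n$ voters and $m$ candidates, then $\gamma(E)$ has
an induced subgraph of modular-width at most $n$ with at least $m^{1/12}$ vertices. This
subgraph, and substitutions that build it, can be computed from $E$ in polynomial time.
\end{theorem}
\begin{proof}
The first claim follows from Fact~\ref{fact:universal} and Lemma~\ref{lem:substitution}.

We prove the second claim by induction on $m$. If $m<n^{12}$, then any $\min\{m,n\}$
vertices induce a suitable subgraph. Otherwise, take the sets $X_1,\dots,X_n$ provided by
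Lemma~\ref{lem:pure}. Applying the induction hypothesis to the restriction of $E$ to $X_j$,
we obtain an induced subgraph $G_j$ of modular-width at most $n$ with at least
$(m/n^{12})^{1/12}=m^{1/12}/n$ vertices, all of them in $X_j$. As the sets $X_j$ form pure
pairs, the vertices of $G_1,\dots,G_n$ together induce $H(G_1,\dots,G_n)$ for some graph $H$
on $[n]$. This graph has modular-width at most $n$ and at least $m^{1/12}$ vertices.

The leaves of the recursion tree correspond to disjoint nonempty sets of candidates, and
every other node has $n\ge3$ children. So there are at most $2m$ recursive calls.
\end{proof}

\subsection{Homogeneous Sets}
We can now answer the question from the introduction. Recall that
$\lambda(n)=(\log\log n)/\log n$. We have not tried to optimize the constants.

\begin{theorem}\label{thm:ramsey}
For all integers $m\ge n\ge3$ we have
$m^{\lambda(n)/96}\le h(m,n)\le m^{8\lambda(n)}$.
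\end{theorem}
\begin{proof}
Write $\ell=\log n$, and note that $m^{\lambda(n)}=\ell^{(\log m)/\ell}$.

We start with the lower bound. Let $r=\max\{2,\lceil\ell/2\rceil\}$, so that
$r^2\ge2\cdot\ell/2=\ell$. Every graph with at least $n$ vertices has a homogeneous set of
size $r$. This is trivial if $r=2$; otherwise $4^{r-1}\le n$, and Fact~\ref{fact:ramsey}
applies.

We claim that, for every integer $t\ge0$, each $n$-implementable graph $G$ with at least
$n^{12t}$ vertices satisfies
\begin{equation}\label{eq:product}
\alpha(G)\,\omega(G)\ge r^t.
\end{equation}
This is clear for $t=0$. For $t\ge1$, Lemma~\ref{lem:pure} provides $n$ sets of size at
least $n^{12(t-1)}$ that pairwise form pure pairs. Pick one vertex from each set. Some $r$
of these $n$ vertices form a homogeneous set, so the corresponding $r$ sets are pairwise
complete or pairwise anticomplete. Let $G_1,\dots,G_r$ be the subgraphs that they induce.
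In the complete case we have $\omega(G)\ge\sum_j\omega(G_j)$, and
$\alpha(G)\ge\alpha(G_j)$ for each $j$. In the anticomplete case the same holds with
$\alpha$ and $\omega$ exchanged. In both cases, the induction hypothesis gives
\[
\alpha(G)\,\omega(G)\ge\sum_{j=1}^r\alpha(G_j)\,\omega(G_j)\ge r\cdot r^{t-1},
\]
which proves~\eqref{eq:product}.

Now let $G$ be an $n$-implementable graph with $m\ge n$ vertices, and let
$x=(\log m)/(12\ell)$. The product $\alpha(G)\omega(G)$ is at least $r^{\lfloor x\rfloor}$
by~\eqref{eq:product}, and it is at least $r$ because $m\ge n$. Since
$\max\{1,\lfloor x\rfloor\}\ge x/2$, we obtain
\[
\max\{\alpha(G),\omega(G)\}\ge r^{x/4}\ge\ell^{x/8}=m^{\lambda(n)/96}.
\]

We turn to the upper bound. For $3\le n\le6$ we have $8\lambda(n)>1$, and there is nothing
to prove. Let $n\ge7$ and $k=\lfloor(n-1)/2\rfloor$; then $k\ge3$ and $k\ge\sqrt n$. By
Fact~\ref{fact:ramsey} there is a $k$-vertex graph $H$ with
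$\alpha(H),\omega(H)\le2\log k\le\ell^2$, and by Fact~\ref{fact:universal} it is
$n$-implementable. Let $H_1=H$, and let $H_{t+1}$ be obtained by substituting a copy of
$H_t$ for each vertex of $H$. Then $H_t$ has $k^t$ vertices, and it is $n$-implementable by
Lemma~\ref{lem:substitution}. A homogeneous set of $H_{t+1}$ meets at most $\ell^2$ copies
of $H_t$, and is homogeneous within each of them. So homogeneous sets of $H_t$ have size at
most $\ell^{2t}$.

Take $t=\lceil(\log m)/\log k\rceil$. Since $m\ge k\ge\sqrt n$, we have
$t\le2(\log m)/\log k\le4(\log m)/\ell$. Any $m$ vertices of $H_t$ thus induce an
$n$-implementable graph whose homogeneous sets have size at most
$\ell^{8(\log m)/\ell}=m^{8\lambda(n)}$.
\end{proof}

\section{Applications}\label{sec:apps}
Cohen et al.~\cite{CEL} consider two ways of making an election single-crossing. In
{\sc Candidate Deletion} one removes as few candidates as possible, and in
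{\sc Candidate Partition} one splits the candidates into as few single-crossing sets as
possible. They show that both problems are easy for three voters and NP-hard in general.
Our results lead to approximation algorithms for elections with few voters.

Deletion is hard already for four voters. We include the short argument for context only,
and refer to~\cite{LPE} for a study of the complexity of such problems. Given a graph $H$
with vertices $u_1,\dots,u_p$ and edges $e_1,\dots,e_q$, select from the grid $[p+q]^2$ the
points $(i,i)$ for $i\in[p]$ and the points $(p+j,i)$ with $u_i\in e_j$. Order each $1$-line
by increasing first coordinate, except that its diagonal point comes last, and order each
$2$-line by decreasing second coordinate. In the resulting inversion graph, the selected
points induce $H$ with every edge subdivided twice. This graph is $4$-implementable by
Lemma~\ref{lem:grid}, and its independence number is $\alpha(H)+q$~\cite{Pol}.

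If the number of voters is unrestricted, then by Fact~\ref{fact:universal} and a theorem of
Zuckerman~\cite{Zuc} it is NP-hard, for every $\varepsilon>0$, to approximate
$\alpha(\gamma(E))$ or $\chi(\gamma(E))$ within a factor of $m^{1-\varepsilon}$. For every
fixed number of voters we can do better, with an exponent that does not depend on that
number.

\begin{theorem}
Given an election with $m$ candidates and $n\ge3$ voters, one can approximate both the
largest size of a single-crossing set of candidates and the optimum of
{\sc Candidate Partition} within a factor of $\frac{12}{11}m^{11/12}$, in time
$f(n)\cdot m^{O(1)}$ for a computable function $f$.
\end{theorem}
\begin{proof}
Let $G$ be the multi-crossing graph. We apply Theorem~\ref{thm:structure} repeatedly, each
time removing the candidates found. This partitions $G$ into induced subgraphs
$G_1,\dots,G_p$ of modular-width at most $n$. The function $g(x)=\frac{12}{11}x^{11/12}$ is
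concave and has derivative $x^{-1/12}$. So when at least $x^{1/12}$ out of $x$ remaining
candidates are removed, its value drops by at least $1$. Hence $p\le g(m)$.

We compute $\alpha(G_j)$ by following the substitutions that build $G_j$, at each step
trying all of the at most $2^n$ independent sets of the outer graph. We compute $\chi(G_j)$
using the fact that the chromatic number is fixed-parameter tractable with respect to
modular-width~\cite{GLO}. It remains to observe that
$\alpha(G)/p\le\max_j\alpha(G_j)\le\alpha(G)$ and
$\chi(G)\le\sum_j\chi(G_j)\le p\,\chi(G)$.
\end{proof}

{\sc Candidate Deletion} asks for a minimum vertex cover of $\gamma(E)$, so it has a
$2$-approximation algorithm. Combining Proposition~\ref{prop:upper} with the standard
technique of removing triangles~\cite{BE} gives a smaller ratio.

\begin{proposition}
For elections with $n\ge4$ voters, {\sc Candidate Deletion} can be approximated within a
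factor of $2-2^{3-n}$ in polynomial time.
\end{proposition}
\begin{proof}
Delete the candidates of a maximal family of vertex-disjoint triangles of $\gamma(E)$. Every
solution deletes at least two thirds of these candidates. The remaining graph has clique
number at most $2$, so Proposition~\ref{prop:upper} colors it with $2^{n-2}$ colors. Given a
proper coloring of a graph with $k\ge2$ colors, a minimum vertex cover can be approximated
within a factor of $2-2/k$ in polynomial time~\cite{Hoc}. The two stages concern disjoint
sets of candidates, so the overall ratio is at most $\max\{3/2,\,2-2^{3-n}\}=2-2^{3-n}$.
\end{proof}

\section{Conclusions}
For $m\ge n\ge3$ we have determined, up to a constant factor in the exponent, the size of the
largest homogeneous set that the multi-crossing graph of $m$ candidates and $n$ voters must
contain. To this precision, the worst case is obtained by implementing a Ramsey graph on
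about $n/2$ candidates and cloning it recursively. We have also found the exact worst-case
relationship between the clique number and the chromatic number of these graphs.

Several questions remain. First, the constants $1/96$ and $8$ in Theorem~\ref{thm:ramsey}
are far apart, and we do not know the best exponent in Theorem~\ref{thm:structure}. Second,
our bounds do not identify the exponent of $h(m,n)$ for any particular $n\ge4$. For four
voters it lies between $1/3$, by Proposition~\ref{prop:upper}, and $\log_52\approx0.431$, by
cloning the election from the introduction. Finally, for odd $n\ge5$ our results only place
the maximum of $\chi(\overline G)$ over $n$-implementable graphs with $\alpha(G)=w$ between
$w^{(n-1)/2}$ and $w^{(n+1)/2}$.

\begin{thebibliography}{99}\small

\bibitem{Abb} H.~L. Abbott.
Lower bounds for some Ramsey numbers.
\emph{Discrete Mathematics}, 2:289--293, 1972.

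\bibitem{ABSZ} S.~Adenwalla, S.~Braunfeld, J.~Sylvester, and V.~Zamaraev.
Boolean combinations of graphs. arXiv:2412.19551.

\bibitem{APPRS} N.~Alon, J.~Pach, R.~Pinchasi, R.~Radoi\v{c}i\'c, and M.~Sharir.
Crossing patterns of semi-algebraic sets.
\emph{Journal of Combinatorial Theory, Series A}, 111(2):310--326, 2005.

\bibitem{BE} R.~Bar-Yehuda and S.~Even.
A local-ratio theorem for approximating the weighted vertex cover problem.
\emph{Annals of Discrete Mathematics}, 25:27--46, 1985.

\bibitem{BCW} R.~Bredereck, J.~Chen, and G.~J. Woeginger.
Are there any nicely structured preference profiles nearby?
\emph{Mathematical Social Sciences}, 79:61--73, 2016.

\bibitem{CCCDKO} W.~Cames van Batenburg, M.~Chudnovsky, L.~Cook, J.~Davies, S.~Kim, and S.~Oum.
On the chromatic number of the union of comparability graphs. arXiv:2606.09415, 2026.

\bibitem{CEL} N.~Cohen, E.~Elkind, and F.~Lakhani.
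Single-crossing implementation. arXiv:1906.09671, 2019.

\bibitem{DT} A.~Dumitrescu and G.~T\'oth.
Ramsey-type results for unions of comparability graphs.
\emph{Graphs and Combinatorics}, 18:245--251, 2002.

\bibitem{Erd} P.~Erd\H{o}s.
Some remarks on the theory of graphs.
\emph{Bulletin of the American Mathematical Society}, 53:292--294, 1947.

\bibitem{EH} P.~Erd\H{o}s and A.~Hajnal.
Ramsey-type theorems.
\emph{Discrete Applied Mathematics}, 25:37--52, 1989.

\bibitem{ES} P.~Erd\H{o}s and G.~Szekeres.
A combinatorial problem in geometry.
\emph{Compositio Mathematica}, 2:463--470, 1935.

\bibitem{GLO} J.~Gajarsk\'y, M.~Lampis, and S.~Ordyniak.
Parameterized algorithms for modular-width.
In \emph{Proceedings of IPEC}, pages 163--176, 2013.

\bibitem{Gya} A.~Gy\'arf\'as.
Problems from the world surrounding perfect graphs.
\emph{Zastosowania Matematyki}, 19:413--441, 1987.

\bibitem{Hoc} D.~S. Hochbaum.
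Efficient bounds for the stable set, vertex cover and set packing problems.
\emph{Discrete Applied Mathematics}, 6:243--254, 1983.

\bibitem{JPE} F.~Jaeckle, D.~Peters, and E.~Elkind.
On recognising nearly single-crossing preferences.
In \emph{Proceedings of AAAI}, pages 1079--1086, 2018.

\bibitem{KT} D.~Kor\'andi and I.~Tomon.
Improved Ramsey-type results for comparability graphs. arXiv:1810.00588, 2018.

\bibitem{LPE} F.~Lakhani, D.~Peters, and E.~Elkind.
Correlating preferences and attributes: nearly single-crossing profiles.
In \emph{Proceedings of IJCAI}, pages 414--420, 2019.

\bibitem{Mir} J.~Mirrlees.
An exploration in the theory of optimum income taxation.
\emph{Review of Economic Studies}, 38:175--208, 1971.

\bibitem{PT} J.~Pach and I.~Tomon.
On the chromatic number of disjointness graphs of curves. arXiv:1811.09158, 2018.

\bibitem{Pol} S.~Poljak.
A note on stable sets and colorings of graphs.
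\emph{Commentationes Mathematicae Universitatis Carolinae}, 15:307--309, 1974.

\bibitem{Rob} K.~W.~S. Roberts.
Voting over income tax schedules.
\emph{Journal of Public Economics}, 8(3):329--340, 1977.

\bibitem{Tom} I.~Tomon.
Ramsey properties of semilinear graphs. arXiv:2102.12464, 2021.

\bibitem{Zuc} D.~Zuckerman.
Linear degree extractors and the inapproximability of Max Clique and Chromatic Number.
\emph{Theory of Computing}, 3:103--128, 2007.

\end{thebibliography}
\end{document}
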